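# An Exponential Lower Bound for Fixed-Rate Learners on Random Boolean Networks: The CLRI Threshold Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLRI equations of Vidal and Durfee predict that zero error becomes unstable once the total impact $\rho$ on an agent exceeds one. We prove that this boundary is exact in Kauffman's random networks. There are $n$ agents with two actions, and each agent's target is a fixed random function of $K$ randomly chosen agents. A wrong agent corrects itself independently with a fixed probability $0<l<1$, and a correct agent keeps its action. With high probability over the network, the following holds. If $\rho\le1$, the expected error falls below any $\varepsilon>0$ in a time independent of $n$, from every start. If $\rho>1$ and the start is uniformly random, a constant fraction of the agents is wrong at every step up to time $e^{\Omega(n)}$, except with exponentially small probability. This remains true if the network is conditioned to have a zero-error profile. The earlier exponential bounds known to us at this threshold treat a simplified process in which an agent's response to a change is redrawn at every step.

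*Keywords:* Multi-Agent Systems, Learning Dynamics, Random Boolean Networks.

## 1 Introduction

The designer of a multi-agent system (MAS) with learning agents needs to know whether the agents will settle. Each agent chases a target that depends on what the others do, so one agent's correction can make another agent wrong. Vidal and Durfee [19] describe this with four parameters: change rate, learning rate, retention rate and impact (CLRI). Their difference equations single out a region of small impacts in which the error goes to zero, and they advise building systems inside it.

Those equations treat each change of action as a new random trial. In an actual system the dependencies are fixed, and the agents' actions become correlated with them. Can this correlation help? Could agents outside the predicted region still reach small error, given a well-chosen learning rate and a polynomial number of steps?

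We show that they cannot, for two-action learners with perfect retention and learning rate $0<l<1$ on Kauffman's random networks [13]. Above total impact one, the error from a random start stays bounded away from zero for exponentially many steps. At or below one, it becomes small in bounded time from every start.

The usual justification of such equations is that the network looks locally like a tree. That argument lasts only $O(\log n)$ steps. We reach exponential times by showing that the agents' mean behavior obeys the random-trial formula after a bounded delay, even if the start was chosen with full knowledge of the network. The argument can then be restarted from wherever the system happens to be.

Section 2 describes the model. Section 3 gives a counting bound, and Section 4 uses it to calculate how much the targets move. Section 5 proves that the mean behavior comes to rest. The main theorem is in Section 6, and Section 7 gives an example. Sections 8 to 10 cover related work, limitations and a summary.

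## 2 A Model of MASs with Fixed Dependencies

### 2.1 The Agents and their Network

Fix $K\ge2$ and $p,l\in(0,1)$. There is one world state, and there are $n$ agents with actions in $\{0,1\}$. Agent $i$ has **inputs** $i1,\dots,iK$, drawn uniformly from all the agents. It also has a **table** $f_i:\{0,1\}^K\to\{0,1\}$, each entry of which is 1 with probability $p$. These choices are independent, are made once, and form the **network**. We write $\lambda$ for the law of a table.

At time $t$, agent $i$ takes action $\delta_i^t$ and has target $\Delta_i^t=f_i(\delta^t_{i1},\dots,\delta^t_{iK})$. Using an independent coin, it sets $\delta_i^{t+1}=\Delta_i^t$ with probability $l$, and otherwise keeps its action. This is a CLRI learner with retention rate 1 and with change and learning rates $l$. The **error** $e(x)$ of a profile $x\in\{0,1\}^n$ is the fraction of agents that miss their target.

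### 2.2 What the CLRI Equations Predict

At a profile chosen independently of the network, a change by one agent moves another's target with probability $I=2p(1-p)(1-(1-1/n)^K)$. So $nI$ tends to the **total impact**
$$\rho=2p(1-p)K .$$
The equations of [19, Sections 4 and 5] become
$$e^{t+1}=(1-l)e^t+\mathrm{vol}^t\,\bigl(1-2(1-l)e^t\bigr),\qquad \mathrm{vol}^t=1-(1-Ile^t)^{n-1}.$$
The slope at zero error tends to $1+l(\rho-1)$, so the predicted boundary is $\rho=1$.

### 2.3 Mean Behavior and Disagreement

Extend each table to $[0,1]^K$ so that it is affine in each argument. For $m\in[0,1]^n$ put
$$(Fm)_i=f_i(m_{i1},\dots,m_{iK}),\qquad \Psi m=(1-l)m+l\,Fm. \tag{1}$$
The **$R$-ball** of $i$ consists of the agents reached by following at most $R$ inputs from $i$. It is a tree if these walks all end at different agents. Suppose the initial actions are independent with means $m$. If the $t$-ball of $i$ is a tree, induction gives $\mathbf E\,\delta_i^t=(\Psi^tm)_i$.

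Let $D(a,b)=a+b-2ab$, the probability that independent bits with means $a$ and $b$ differ. If the pairs $(a_j,b_j)\in[0,1]^2$ are i.i.d. with $\mathbf E D(a_j,b_j)=y$, and $f\sim\lambda$ is independent of them, then
$$\mathbf E\,D(f(a),f(b))=V(y):=2p(1-p)\bigl(1-(1-y)^K\bigr). \tag{2}$$
Indeed, independent roundings of $a$ and $b$ select different table entries with probability $1-(1-y)^K$.

This is the map of Derrida and Pomeau [6], and it plays the role of the volatility formula. It is increasing and strictly concave, with $V'(0)=\rho$. Let $u_*\le1/2$ be its largest fixed point. Then $u_*>0$ exactly when $\rho>1$. Also $V(y)>y$ on $(0,u_*)$ and $V(y)<y$ on $(u_*,1]$.

For numbers $a,b$ and $a'=(1-l)a+lb$, expansion gives
$$D(a',a')=(1-l)D(a,a)+lD(b,b)+2l(1-l)(a-b)^2. \tag{3}$$

Let $\bar e^{\,t}(x)$ be the expected error at time $t$ from the start $x$. Let $u^t(x)$ be the expected distance at time $t$ between two independent runs from $x$, where distance is the fraction of agents that differ. Thus $u^t$ is twice the average variance of $\delta^t_i$. A wrong agent's next action has conditional variance $l(1-l)$, so
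$$u^{t+1}(x)\ge 2l(1-l)\,\bar e^{\,t}(x). \tag{4}$$

## 3 Counting Profiles that Depend on the Network

Equation (2) can fail for profiles that depend on the network. For example, two profiles have the same targets if they differ only at agents that nobody reads. We now bound the size of such failures.

Give each agent a mark $Y_i\in\Sigma=\{0,1\}^2$. Define its **views** by
$$Z_i^0=Y_i,\qquad X_i^R=(f_i,Z^R_{i1},\dots,Z^R_{iK}),\qquad Z_i^{R+1}=(Y_i,X_i^R).$$
Let $\pi$ and $\nu$ be the empirical laws of the $X_i^R$ and the $Z_i^R$. The **dependence** of the marks is the relative entropy
$$d_R(Y)=\mathrm{KL}(\pi\,\|\,\lambda\otimes\nu^{\otimes K}).$$
A **predictor** assigns to each value of $X^R$ a strictly positive probability vector $q(\cdot\mid X^R)$ on $\Sigma$.

**Lemma 1.** *Let $N_R$ be the number of possible values of $X^R$. For every predictor,*
$$\mathbf E\sum_{Y\in\Sigma^n}e^{n\,d_R(Y)}\prod_i q(Y_i\mid X_i^R)\le(n+1)^{N_R}. \tag{5}$$

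*Proof.* The view $Z_i^R$ is a function of $Y_i$ and $X_i^R$, and it determines $Y_i$. So $q$ induces a probability kernel $q'(z\mid\xi)$ from values of $X^R$ to values of $Z^R$.

Fix a candidate list $z=(z_i)$ of views, with empirical law $\nu_z$. The tuples $\xi_i=(f_i,z_{i1},\dots,z_{iK})$ are i.i.d. with law $\sigma_z=\lambda\otimes\nu_z^{\otimes K}$. They equal the $X_i^R$ when $z$ is the true list for $Y$. Write $\pi_\xi$ for their empirical law. Every list $\xi$ of positive probability satisfies
$$\sigma_z^{\otimes n}(\xi)\,e^{n\,\mathrm{KL}(\pi_\xi\|\sigma_z)}=\pi_\xi^{\otimes n}(\xi).$$
The left side of (5) is therefore at most
$$\sum_\xi\pi_\xi^{\otimes n}(\xi)\sum_z\prod_i q'(z_i\mid\xi_i)=\sum_\xi\pi_\xi^{\otimes n}(\xi).$$
Each of the at most $(n+1)^{N_R}$ empirical laws contributes at most 1. ∎

We impose the following conditions on the network, for all $R$, rational $\varepsilon>0$ and rational predictors $q$.

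- **(N1)** At most $\varepsilon n$ of the $R$-balls fail to be trees.
- **(N2)** Every set of at most $\eta(\varepsilon)n$ agents supplies inputs to at most $\varepsilon n$ agents. The constant $\eta(\varepsilon)>0$ is fixed in Appendix A.
- **(N3)** The sum inside the expectation in (5) is at most $e^{\varepsilon n}$.

Each condition holds **with overwhelming probability**, meaning that it fails with probability $O(n^{-k})$ for every $k$ (Appendix A). A sequence of networks with $n\to\infty$ is **regular** if each condition holds eventually.

It suffices to prove our claims for the large members of every regular sequence, with constants that do not depend on the sequence. To see this, enumerate the conditions. Counterexamples of size at least $k$ satisfying the first $k$ conditions, for every $k$, would form a regular sequence. So finitely many conditions imply the claim for large $n$.

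Suppose the marks are independent with laws $\mu_i$, which may depend on the network in any way. Along a regular sequence, (N3) and Jensen's inequality give
$$\mathbf E\,d_R(Y)\le\frac1n\sum_i\mathbf E\log\frac{\mu_i(Y_i)}{q(Y_i\mid X_i^R)}+o(1). \tag{6}$$
Thus marks whose laws can be predicted from upstream have little dependence.

We also need a concentration bound, proved in Appendix A.

**Lemma 2.** *For all $R$ and $\varepsilon>0$ there is $\kappa>0$ with the following property, for the large members of every regular sequence. Give the agents independent random variables, and let $H_i\in[0,1]$ depend only on those in the $R$-ball of $i$. Then $\frac1n\sum_iH_i$ is within $\varepsilon$ of its mean, except with probability $e^{-\kappa n}$.*

## 4 Calculating the Volatility

### 4.1 Passing to a Tree

Consider the infinite tree with root $o$ in which each vertex $v$ has children $v1,\dots,vK$. Let $\Omega$ be the compact space of labellings $\omega=(f_v,m_v)_v$ by tables and numbers in $[0,1]$. Write $\omega_v\in\Omega$ for the subtree at $v$.

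The maps $F$ and $\Psi$ act on the tree by (1). Every coordinate of a composition of these maps is affine in each $m_v$ separately.

Following inputs from an agent unfolds a network and a profile into a point of $\Omega$. Choosing the agent uniformly gives their **empirical law**.

Call a law $P$ on $\Omega$ **admissible** if it has these two properties.

- **(A1)** The law of $(f_o,\omega_{o1},\dots,\omega_{oK})$ has relative entropy at most $\log4$ with respect to $\lambda\otimes P^{\otimes K}$.
- **(A2)** Let $h$ map $\Omega$ continuously to laws on $\Sigma$. Given $\omega$, draw independent marks $Y_v\sim h(\omega_v)$. Then, for every $R$ and predictor $q$,
$$\mathrm{KL}\bigl(\mathrm{law}\,X_o^R\,\big\|\,\lambda\otimes(\mathrm{law}\,Z_o^R)^{\otimes K}\bigr)\le\mathbf E\,\mathrm{KL}\bigl(h(\omega)\,\big\|\,q(\cdot\mid X_o^R)\bigr).$$

A **field** is a family $a_v=a(\omega_v)$, where $a:\Omega\to[0,1]$ is measurable. For fields put
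$$y(a,b)=\mathbf E D(a_o,b_o),\qquad u(a)=y(a,a),\qquad \|a-b\|^2=\mathbf E(a_o-b_o)^2 .$$

The following routine facts are checked in Appendix A.

**Lemma 3.**

*(a) The set $\mathcal C$ of admissible laws is compact, and $\Psi$ maps it continuously into itself.*

*(b) For $P\in\mathcal C$ and every $v$, the law of $\omega_v$ is absolutely continuous with respect to $P$, and that of $(f_v,\omega_{v1},\dots,\omega_{vK})$ with respect to $\lambda\otimes P^{\otimes K}$. Property (A2) holds for all measurable $h$.*

*(c) Take a regular sequence with any profiles $x_n\in\{0,1\}^n$. Every subsequential limit of the empirical laws is admissible, and along that subsequence $u^t(x_n)\to u(\Psi^tm)$ for each $t$.*

### 4.2 Predictable Behavior

**Lemma 4.** *Let $P\in\mathcal C$, and draw marks from a measurable $h$. Suppose a probability vector $\tilde q$ on $\Sigma$, determined by some $X_o^R$, satisfies $\mathbf E|h(\omega)-\tilde q|_2^2\le\eta$. Let $a,b$ be $[0,1]$-valued functions of a view $Z$ of any finite depth, with values $a_v,b_v$ at $v$. Then*
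$$\bigl|\mathbf E D((Fa)_o,(Fb)_o)-V(\mathbf E D(a_o,b_o))\bigr|\le3\eta^{1/4}.$$

*Proof.* We may assume $0<\eta<1$. Put $\theta=\sqrt\eta$ and $q=(1-\theta)\tilde q+\theta/4$. Bounding relative entropy by $\chi^2$ gives
$$\mathbf E\,\mathrm{KL}(h\|q)\le\frac4\theta\,\mathbf E|h-q|_2^2\le\frac4\theta(2\eta+2\theta^2)=16\sqrt\eta .$$
The same $q$ is a predictor at every greater depth. By (A2) and Pinsker's inequality, at each such depth the law of $X_o$ is within total variation $3\eta^{1/4}$ of the product law. Under the product law, (2) applies. ∎

The bound does not depend on the depth of $a$ and $b$. This is what will let us control all later times at once.

Given a field $a$, let $B_v$ be bits with means $a_v$, independent given $\omega$. Call $a$ **$\eta$-predictable** if $\mathbf E(\varphi-a_o)^2\le\eta$ for some $[0,1]$-valued function $\varphi$ of finitely many tables and finitely many bits $B_v$ with $v\neq o$. An $\eta$-predictable field satisfies
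$$\bigl|y(F\Psi^ta,F\Psi^sa)-V(y(\Psi^ta,\Psi^sa))\bigr|\le6\eta^{1/4}\qquad\text{for all }t,s\ge0. \tag{7}$$
To derive this, use the marks $(B_v,B'_v)$, where $B'$ is a conditionally independent copy of $B$. Let $\tilde q$ be the law of two independent bits with mean $\varphi$, so that $|h-\tilde q|_2\le4|a_o-\varphi|$. Apply Lemma 4 to $\Psi^tB$ and $\Psi^sB'$. Averaging over the bits replaces them by their means, because all the expressions are affine in each bit.

**Lemma 5.**

*(a) For every $R\ge1$, a field $a$ is $\bigl(\frac1{4R}+\alpha_R(a)\bigr)$-predictable, where $\alpha_R(a)=\frac1R\sum_{j=1}^R\|F^ja-a\|^2$.*

*(b) If $\liminf_{t\to\infty}\|\Psi^ta-a\|=0$, then $a$ is $\eta$-predictable for every $\eta>0$.*

*Proof.* (a) Take $\varphi=\frac1R\sum_{j=1}^R(F^jB)_o$. The $j$th term uses only the bits on level $j$. Given $\omega$, the terms are therefore independent, with means $(F^ja)_o$ and variances at most $1/4$.

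(b) For fixed $k$, the largest possible effect of the values on levels $0,\dots,k$ upon $(\Psi^t\,\cdot)_o$ tends to zero with $t$. Indeed, the largest difference $g_j^t$ that they cause on level $j$ vanishes for $j>k$, and $g_j^{t+1}\le(1-l)g_j^t+lKg_{j+1}^t$.

Choose $0=t_0<t_1<\dots<t_R$ in turn. Let $\varphi_j$ be $(\Psi^{t_j}B)_o$, computed with the bits on levels up to $t_{j-1}$ replaced by zero. By the hypothesis and the preceding paragraph, we can choose $t_j$ so that $\mathbf E[\varphi_j\mid\omega]$ is as close to $a_o$ in $L^2$ as we wish. The $\varphi_j$ use the bits of disjoint sets of levels. Average them as in (a), with $R$ large. ∎

## 5 The Mean Behavior Comes to Rest

We now show that every orbit becomes predictable in bounded time. We use these standard facts about a continuous map of a compact metric space [20]:

- Limits of empirical measures of ever longer orbit segments are invariant.
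- Invariant measures are mixtures of ergodic ones, and the ergodic ones are extreme.
- Almost every orbit of an ergodic measure equidistributes to it.

We also use Poincaré recurrence: a stationary sequence in a separable metric space almost surely returns infinitely often to every neighborhood of each of its values.

**Proposition 6.** *Every $\Psi$-invariant probability measure on $\mathcal C$ is carried by laws under which $Fm=m$ almost surely.*

It suffices to treat an ergodic measure $\Pi$. We will split the distant future into a mean and a fluctuation, and show that the mean is constant and the fluctuation is zero.

### 5.1 Looking Far Ahead

Let $C\subset\Omega$ be the closed set on which $(\Psi^tm)_o=m_o$ for all $t\geq0$. The number $P(C)$ cannot decrease when $\Psi$ is applied to $P$. It therefore equals a constant $c_0$ for $\Pi$-almost every $P$. Fix one such $P$ whose orbit equidistributes to $\Pi$.

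Let $Q_t$ be the law under $P$ of $(\omega,(M^k)_{k\in\mathbb Z})$, where $M^k=\Psi^{\max(t+k,0)}m$. The shift $S$ of the index $k$ sends $Q_t$ to $Q_{t+1}$. Take a limit of the empirical measures of the sequence $(Q_t)$. It is $S$-invariant, it is carried by limit points of that sequence, and its image under $Q\mapsto\mathrm{law}_Q(f,M^0)$ is $\Pi$. Since $\Pi$ is ergodic, almost every ergodic component has the same three properties. Fix such a component $\Lambda$.

Draw $Q\sim\Lambda$, and then $(\omega,M)\sim Q$. Then $\omega$ has law $P$ and is independent of $Q$. The sequence $(M^k)$ is stationary, and $M^{k+1}=\Psi M^k$. Hence
$$M^k=\sum_{g\ge1}w_g\,FM^{k-g},\qquad w_g=l(1-l)^{g-1}. \tag{8}$$
Write $M_v=(M_v^k)_k$ for the trajectory at $v$.

**Fact 1.** *Given $(Q,\omega)$, the trajectories of the children of any vertex are independent. The conditional law of $M_v$ is the same function of $(Q,\omega_v)$ for every $v$.*

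*Proof.* Fix $Q=\lim Q_{t_i}$. For a continuous function $\chi$ of a trajectory, let $\chi_t(\omega)$ be the value of $\chi(M_o)$ in the definition of $Q_t$. Put $\bar\chi=\mathbf E_Q[\chi(M_o)\mid\omega]$. Then $\int\psi\chi_{t_i}\,dP\to\int\psi\bar\chi\,dP$ for continuous $\psi$, and by density for all $\psi\in L^1(P)$.

Now take $K$ such functions $\chi^1,\dots,\chi^K$. The products $\prod_j\chi^j_{t_i}(\omega_j)$ converge to $\prod_j\bar\chi^j(\omega_j)$ against product test functions. By density they converge against all of $L^1(\lambda\otimes P^{\otimes K})$.

Fix $v$ and a continuous $\psi$. By Lemma 3(b), the image of $\psi\,dP$ under $\omega\mapsto(f_v,\omega_{v1},\dots,\omega_{vK})$ has a density in this last space. Therefore
$$\mathbf E_Q\Bigl[\psi(\omega)\prod_j\chi^j(M_{vj})\Bigr]=\mathbf E_P\Bigl[\psi(\omega)\prod_j\bar\chi^j(\omega_{vj})\Bigr].$$
This gives both claims. ∎

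**Fact 2.** *Almost surely, if $M_o^k$ is constant over $k\le0$, then $M_o^0=m_o$.*

*Proof.* The closed event $\{\omega\in C,\ M_o\equiv m_o\}$ has probability $c_0$ under every $Q_t$, and so at least $c_0$ in the limit. The event that $M_o^k$ is constant over $k\ge0$ has probability $\int P'(C)\,d\Pi(P')=c_0$. By stationarity, constancy on either half-line agrees almost surely with constancy on $\mathbb Z$. So all these events agree almost surely. ∎

### 5.2 The Mean is Constant

By Fact 1, for given $Q$ the numbers $a_v^k=\mathbf E[M_v^k\mid Q,\omega]$ form fields with $a^{k+1}=\Psi a^k$. As functions of $Q$, these fields are a stationary sequence in $L^2(P)$.

Poincaré recurrence and Lemma 5(b) show that almost surely each $a^k$ is $\eta$-predictable for every $\eta>0$. By (7),
$$y(Fa^k,Fa^j)=V(y(a^k,a^j))\qquad\text{for all }k,j\in\mathbb Z .$$
Let $\bar y=\sup_{k,j}y(a^k,a^j)$. The fields satisfy (8), and $y$ is affine in each argument. Hence $\bar y\le V(\bar y)$, which gives $\bar y\le u_*$.

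By (3),
$$u(a^{k+1})-u(a^k)=l\bigl(V(u(a^k))-u(a^k)\bigr)+2l(1-l)\|Fa^k-a^k\|^2 .$$
Both terms on the right are nonnegative. The left side has mean zero under $\Lambda$, so both terms vanish.

Thus $a^k$ does not depend on $k$, and by ergodicity it does not depend on $Q$. Call this field $a$. It satisfies $Fa=a$ and $u(a)\in\{0,u_*\}$.

### 5.3 The Fluctuation is Zero

We claim that $M_o^0=a_o$ almost surely. If $u(a)=0$, then $a_o\in\{0,1\}$ and the claim is immediate. Assume that $u(a)=u_*>0$.

Put $s_v=\sqrt{a_v(1-a_v)}$, and call $v$ **live** if $s_v>0$. At other vertices $M^k_v=a_v$. For live $v$ define
$$\xi_v^k=\frac{M_v^k-a_v}{s_v},\qquad\zeta_v^k=\frac{(FM^k)_v-a_v}{s_v},\qquad\beta_v^k=\mathbf E[(\xi_v^k)^2\mid Q,\omega]\le1 .$$
Expanding $f_v$ about the children's means gives
$$\zeta_v^k=\sum_J\hat f_{v,J}\prod_{j\in J}\xi_j^k,\qquad\sum_J\hat f_{v,J}^{\,2}=1, \tag{9}$$
where $J$ ranges over nonempty sets of live children. The second equation is Parseval's identity, since $f_v$ turns independent bits with means $a_j$ into a bit with mean $a_v$.

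**Averaging loses variance.** By (8), $\xi_v^k=\sum_gw_g\zeta_v^{k-g}$. Jensen's inequality, (9) and Fact 1 give
$$\beta_v^k=(1-\gamma_v^k)\sum_gw_g\sum_J\hat f_{v,J}^{\,2}\prod_{j\in J}\beta_j^{k-g} \tag{10}$$
for some $\gamma_v^k\in[0,1]$. Set $\gamma_v^k=1$ if $\beta_v^k=0$ or $v$ is not live. The trajectory $\xi_v$ determines $\zeta_v$, so Fact 1 lets us write $\gamma_v^k=\gamma(S^kQ,\omega_v)$.

Moreover, $\gamma>0$ almost surely. Every $w_g$ is positive because $l<1$. So $\gamma_o^0=0$ forces all the $\zeta_o^{-g}$ to agree, conditionally almost surely. Then $M_o^k$ is constant over $k\le0$. By Fact 2, $M_o^0$ is then determined by $\omega$, so $\beta_o^0=0$ and $\gamma_o^0=1$, a contradiction.

**Iterating the loss.** Given $\omega$ with a live root, select a random subtree, independently of $Q$. The root is selected with time 0. A selected vertex $v$ with time $k_v$ draws $J$ with probability $\hat f_{v,J}^{\,2}$ and $g$ with probability $w_g$. Its children in $J$ are then selected with time $k_v-g$. All draws are independent. Iterating (10), and using $\beta\le1$, gives
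$$\beta_o^0\le\mathbf E\Bigl[\prod_{v\text{ selected}}(1-\gamma_v^{k_v})\Bigm|Q,\omega\Bigr]. \tag{11}$$
It remains to show that the selected tree cannot stay among the rare vertices with very small loss.

Fix $\varepsilon\in(0,u_*)$ and a small $\eta>0$. Choose $\theta>0$ so small that
$$A=\{\omega:\Lambda(\gamma(\cdot,\omega)<\theta)>\eta\}$$
has $P(A)\le\eta$.

Draw marks $(B_v,B_v')$ in which both bits have mean $a_v$. Make the two bits equal if $\omega_v\in A$, and independent otherwise. Since $Fa=a$, the field $a$ is predictable to any accuracy by Lemma 5(a). The vector $\tilde q$ used for (7) can therefore be made to satisfy $\mathbf E|h-\tilde q|_2^2\le3\eta$, as the set $A$ contributes at most $2\eta$.

Put $y_j=\mathbf E D((F^jB)_o,(F^jB')_o)$. Then $y_0\ge u_*-\eta$, and Lemma 4 gives
$$y_{j+1}\ge V(y_j)-3(3\eta)^{1/4}.$$
Since $V(u_*-\varepsilon)>u_*-\varepsilon$, a small enough $\eta$ ensures that $y_j\ge u_*-\varepsilon$ for every $j$.

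We now compute $y_j$ another way. For live $v$, let $b_v^j$ be the covariance of $(F^jB)_v$ and $(F^jB')_v$ given $\omega$, divided by $s_v^2$. The expansion in (9) gives
$$b_v^0=\mathbf 1_A(\omega_v),\qquad b_v^{j+1}=\sum_J\hat f_{v,J}^{\,2}\prod_{i\in J}b_i^j .$$
So $b_o^j$ is the probability that every selected vertex on level $j$ has its subtree in $A$. Also $y_j=u_*-\mathbf E[2s_o^2b_o^j]$. It follows that $\mathbf E[2s_o^2b_o^j]\le\varepsilon$.

Let $E_j$ be the event that no selected vertex on level $j$ has $\gamma_v^{k_v}\ge\theta$. If some selected vertex on that level has $\omega_v\notin A$, take the first one. The selection is independent of $Q$, and $\Lambda$ is shift-invariant. So this vertex has $\gamma_v^{k_v}<\theta$ with conditional probability at most $\eta$. Hence
$$\mathbf E[2s_o^2\mathbf 1_{E_j}]\le\varepsilon+\eta\qquad\text{for all }j .$$

The product in (11) vanishes unless $E_j$ holds for all large $j$. Fatou's lemma gives $\mathbf E[2s_o^2\beta_o^0]\le\varepsilon+\eta$. As $\varepsilon$ and $\eta$ can be arbitrarily small, $M_o^0=a_o$.

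By stationarity $M_o^1=M_o^0$, so $(FM^0)_o=M_o^0$. Thus $(Fm)_o=m_o$ under $\Pi$-almost every law. Lemma 3(b) extends this to every vertex, which proves Proposition 6. ∎

### 5.4 Volatility After a Bounded Delay

**Proposition 7.** *For every $\varepsilon>0$ there is $T$ such that, for all $P\in\mathcal C$ and $t,s\ge T$,*
$$\bigl|y(F\Psi^tm,F\Psi^sm)-V(y(\Psi^tm,\Psi^sm))\bigr|\le\varepsilon .$$

*Proof.* Choose $\eta$ with $6\eta^{1/4}\le\varepsilon$, and $R\ge1/(2\eta)$. The quantity $\alpha_R(m)$ is continuous on $\mathcal C$. By Proposition 6, its integral under every invariant measure is zero.

If it exceeded $\eta/2$ along arbitrarily long orbit segments, a limit of their empirical measures would contradict this. So there is $T$ such that every orbit has $\alpha_R\le\eta/2$ at some time $t_0\le T$. By Lemma 5(a), the field $\Psi^{t_0}m$ is $\eta$-predictable. Now apply (7). ∎

**Corollary 8.** *The following hold with times that do not depend on $P\in\mathcal C$.*

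*(a) For every $\varepsilon>0$ there is $T$ such that $u(\Psi^tm)\le u_*+\varepsilon$ for all $t\ge T$.*

*(b) If $\rho>1$, then for every $b>0$ there are $T_0<T_1$ such that $u(\Psi^{T_0+1}m)\ge b$ implies $u(\Psi^tm)\ge3u_*/4$ for all $t\ge T_1$.*

*Proof.* (a) We may assume $u_*+\varepsilon<1$. Let $g>0$ be the minimum of $y-V(y)$ on $[u_*+\varepsilon,1]$. Put $\bar y_\tau=\sup_{t,s\ge\tau}y(\Psi^tm,\Psi^sm)$, which is nonincreasing in $\tau$.

Apply Proposition 7 with accuracy $g/4$, and choose $L$ with $2(1-l)^L\le g/4$. For $\tau$ beyond the resulting delay, expanding $L$ steps of (1) gives $\bar y_{\tau+L}\le V(\bar y_\tau)+g/2$. So $\bar y$ falls by at least $g/2$ every $L$ steps until it is at most $u_*+\varepsilon$.

(b) We may assume $b<3u_*/4$. Let $g>0$ be the minimum of $V(y)-y$ on $[b,3u_*/4]$, and take $T_0$ from Proposition 7 with accuracy $g/2$. Write $u_t=u(\Psi^tm)$. For $t\ge T_0$, equation (3) gives
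$$u_{t+1}\ge(1-l)u_t+lV(u_t)-lg/2 .$$
The right side increases with $u_t$. Starting from $b$ or above, the sequence therefore gains at least $lg/2$ per step until it reaches $3u_*/4$, and it never falls back below that value. ∎

## 6 Bounding the Time to Convergence

Equation (4) says that error makes independent runs differ. We need a converse whose constant does not deteriorate with time.

**Lemma 9.** *If $\rho>1$, there is $e_0=e_0(K,p)>0$ with the following property. For each fixed $t$, in the large members of every regular sequence, $u^t(x)\ge u_*/2$ implies $\bar e^{\,t}(x)\ge3e_0$ for every $x$. The same holds for a uniformly random start, drawn independently in each run.*

*Proof.* Suppose $x,x'$ have errors at most $4e_0$ and are at distance $y$. Use the deterministic marks $Y_i=(x_i,x'_i)$ in (6), with $R=0$. Let $q$ give probability $1-\theta$ to the agent's pair of targets and $\theta/3$ to each other pair. Then
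$$d_0(Y)\le\log\frac1{1-\theta}+8e_0\log\frac3\theta+o(1).$$
By Pinsker's inequality and (2), the distance between $Fx$ and $Fx'$ is within $\sqrt{d_0(Y)/2}$ of $V(y)$. It is also within $8e_0$ of $y$.

Choose first a small rational $\theta$ and then a small $e_0$. This makes $V(y)-y$ less than its positive minimum on $[u_*/3,2u_*/3]$. So no two such profiles are at a distance in that interval.

Now couple two runs. Each agent, independently with probability $\tau$, uses the same coins and initial action in both runs, and otherwise uses independent ones. The expected distance at time $t$ is continuous in $\tau$. It equals $u^t$ at $\tau=0$ and zero at $\tau=1$, so it equals $u_*/2$ for some $\tau$.

If $\bar e^{\,t}<3e_0$, Lemma 2 gives an outcome with both errors at most $4e_0$ and with distance in the excluded interval. This is a contradiction. ∎

We can now close the loop. Error after the delay forces independent runs apart, and their being apart forces error at a later time.

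**Theorem 10.** *Fix $K\ge2$ and $p,l\in(0,1)$, and let $\rho=2p(1-p)K$. Each statement below holds with overwhelming probability over the network, with constants independent of $n$.*

*(a) Let $\rho\le1$. For every $\varepsilon>0$ there is $T$ such that $\bar e^{\,t}(x)\le\varepsilon$ for every start $x$ and all $t\ge T$.*

*(b) Let $\rho>1$, and let $e_0=e_0(K,p)>0$ be as in Lemma 9. For every $\varepsilon\in(0,e_0]$ there are $T_0<T_1$ and $\kappa>0$ such that, from every start, with probability at least $1-e^{-\kappa n}$,*
$$e(\delta^{T_0})<\varepsilon\qquad\text{or}\qquad e(\delta^t)\ge e_0\ \text{ for all }T_1\le t\le e^{\kappa n}.$$

*(c) Let $\rho>1$. There is $\kappa>0$ such that, from a uniformly random start, with probability at least $1-e^{-\kappa n}$,*
$$e(\delta^t)\ge e_0\qquad\text{for all }0\le t\le e^{\kappa n}.$$

*Proof.* Work along a regular sequence. Corollary 8 transfers to its large members, with any fixed slack, at any fixed times and for all starts together. Otherwise a subsequence of counterexamples would have an admissible limit violating the corollary, by Lemma 3(c).

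(a) Here $u_*=0$. By Corollary 8(a), there is $T$ with $u^{T+1}(x)\le2l(1-l)\varepsilon$ for every $x$. Equation (4) gives $\bar e^{\,T}(x)\le\varepsilon$. The Markov property extends this to all $t\ge T$.

(b) Take $T_0,T_1$ from Corollary 8(b) with $b=l(1-l)\varepsilon$. Call $x$ **active** if $\bar e^{\,T_0}(x)\ge\varepsilon/2$. If the start is not active, Lemma 2 gives the first alternative, except with exponentially small probability.

If $x$ is active, then $u^{T_0+1}(x)\ge b$ by (4). So $u^t(x)\ge u_*/2$ for $T_1\le t\le2T_1$, and Lemma 9 gives $\bar e^{\,t}(x)\ge3e_0$ at these times.

Apply Lemma 2 to each of these errors. Apply it also to $\bar e^{\,T_0}(\delta^{T_1})$, which is an average of local functions of the coins and has mean $\bar e^{\,T_0+T_1}(x)\ge3e_0$. Except with probability $e^{-\kappa'n}$, where $\kappa'>0$ does not depend on $x$, we obtain two conclusions:

- The error is at least $e_0$ throughout $[T_1,2T_1]$.
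- The profile $\delta^{T_1}$ is active.

Restart from $\delta^{T_1}$, then from $\delta^{2T_1}$, and so on. A union bound over at most $e^{\kappa'n/2}$ restarts gives the second alternative.

(c) Take any subsequential limit of the empirical laws for the all-zero profiles. The constant field $a\equiv1/2$ is exactly predictable, and $u(a)=1/2\ge u_*$. By (7), (3) and induction, $u(\Psi^ta)\ge u_*$ for every $t$.

By Section 2.3 and (N1), these numbers are the limits of $u^t$ for the uniformly random start. Take $T_0,T_1$ from (b) with $\varepsilon=e_0$. Lemmas 9 and 2 give $e(\delta^t)\ge e_0$ for all $t\le T_1$, except with exponentially small probability. This excludes the first alternative of (b), and the second covers the remaining times. ∎

## 7 An Example with Unbiased Tables

Let $p=1/2$. With two inputs per agent we have $\rho=1$, and the expected error becomes arbitrarily small in bounded time from every start. With three inputs we have $\rho=3/2$. From a uniformly random start the error then stays above $e_0$ for exponentially long. The same $e_0$ serves for every $l\in(0,1)$, so learning more slowly does not remove the floor.

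This failure is not caused by a lack of good profiles. For any $K$ and $p$, let $N$ count the profiles with zero error. A fixed profile with $k$ ones has zero error with probability $p^k(1-p)^{n-k}$, so $\mathbf EN=1$.

For a fixed pair of profiles, the agents' pairs of targets are i.i.d. Their law depends only on the empirical law of the pairs $(x_i,x_i')$. Each of the at most $(n+1)^3$ empirical laws therefore contributes at most 1 to $\mathbf EN^2$. By the Cauchy–Schwarz inequality,
$$\Pr[N\ge1]\ge(n+1)^{-3}.$$
Theorem 10 fails with probability $O(n^{-k})$ for every $k$. It thus remains true when the network is conditioned to have a zero-error profile.

## 8 Related Work

The threshold $\rho=1$ for Kauffman's networks is due to Derrida and Pomeau [6], who redrew the network at every step. Derrida and Weisbuch [7] and Hilhorst and Nijmeijer [11] explain why this calculation also describes a fixed network while its neighborhoods are trees. Lynch [15] gives rigorous results on the ordered and chaotic regimes. These works concern synchronous updates and do not give a lower bound on activity over exponential times.

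The closest results are those of Chatterjee and Durrett [5] and of Mountford and Valesin [17]. They fix the random graph but replace the tables by a threshold contact process, in which an agent with an active input becomes active on a new coin toss. The second paper proves survival for time $e^{\Omega(n)}$ throughout the supercritical range. That process is monotone and has a dual. Fixed Boolean tables give no such monotonicity, since changes can cancel or mask each other. Theorem 10 obtains the same threshold and time scale with the tables fixed, for randomly timed updates. We know of no earlier proof of this.

In game theory our update rule is called best response with inertia. Johnston, Savery, Scott and Tarbush [14] show that simple adaptive dynamics eventually reach equilibrium in almost all large generic games that have a pure equilibrium. Hirvonen, Schmid, Chatterjee and Schmid [12] derive logarithmic lower bounds for graphical games from locality. Garnier-Brun, Benzaquen and Bouchaud [10] study persistent nonconvergence by simulation and the methods of statistical physics.

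Several of our tools are borrowed. Lemma 1 and property (A2) are directed versions of the entropy inequalities behind Bowen's $f$-invariant [4] and the work of Bordenave and Caputo [3] and Backhausz and Szegedy [2]. Section 5.1 is a Young measure construction. The selected tree in Section 5.3 is a Fourier spectral sample [9], and comparing two coupled copies on a tree follows Aldous and Bandyopadhyay [1]. Lemma 9 is an overlap gap argument in the style of Gamarnik and Sudan [8]. The steps we believe to be new are the prediction of a field from many levels of the tree (Lemma 5) and the resulting control of every start (Propositions 6 and 7).

## 9 Limitations and Future Work

Three restrictions deserve mention.

1. We treat two actions and memoryless learners with a common learning rate, independent coins and perfect retention. The theorem does not cover other learning algorithms.
2. We need $l<1$. At $l=1$ the system is deterministic, and the strict loss of variance in (10) disappears. The corresponding question for synchronous networks is not settled here.
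3. We confirm the CLRI boundary, but not the value of the error that the equations predict above it. Our delays come from compactness, so we also have no explicit bounds on $T$, $T_0$, $T_1$ or $\kappa$.

## 10 Summary

For the learners and random networks studied here, the region of convergence given by the CLRI equations cannot be enlarged. At total impact at most one, the expected error becomes small in bounded time from every start. Above one, the error from a uniformly random start stays bounded away from zero for exponentially many steps, for every learning rate in $(0,1)$ and even when a zero-error profile exists.

## Appendix A: Derivations for Regular Networks

**Conditions (N1)–(N3).** Choose $k$ independent uniform agents and expose their $R$-balls in turn. A ball can fail to be a tree only if its center or a newly exposed input repeats an agent already seen. This has conditional probability $O(1/n)$. So the fraction of such balls has $k$th moment $O(n^{-k})$, and Markov's inequality gives (N1).

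A fixed set of at most $\eta n$ agents is read by each agent independently, with probability at most $K\eta$. If $K\eta\le\varepsilon/2$, it has more than $\varepsilon n$ readers with probability at most $e^{-\varepsilon^2n/2}$. Choose $\eta=\eta(\varepsilon)$ so small that there are also at most $e^{\varepsilon^2n/4}$ such sets. A union bound gives (N2).

Condition (N3) follows from Lemma 1 and Markov's inequality.

**Proof of Lemma 2.** Each ball has at most $K^{R+1}$ members. So at most $K^{R+1}n/L$ agents lie in more than $L$ balls. Apply (N2) $R$ times. For a large $L=L(K,R,\varepsilon)$, at most $\varepsilon n/2$ balls contain such an agent. Discard the corresponding $H_i$.

Each agent's variable now affects the remaining sum by at most $L$. McDiarmid's inequality [16] says that a function of $n$ independent variables with differences at most $L$ deviates from its mean by $s$ with probability at most $2e^{-2s^2/(nL^2)}$. Take $s=\varepsilon n/2$. ∎

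**Proof of Lemma 3.** (a) For continuous $h$, the laws of the views and the right side of (A2) are continuous in $P$. Relative entropy is jointly lower semicontinuous. So (A1) and (A2) are closed conditions.

The map $\Psi$ is continuous on $\Omega$ and commutes with taking subtrees. It preserves (A1) by the data-processing inequality. It preserves (A2) because we may replace $h$ by $h\circ\Psi$.

(b) Both absolute continuity statements follow from (A1) by induction on the depth of $v$. Approximate a measurable $h$ by continuous maps, $P$-almost everywhere. Then the approximations converge almost surely at every $\omega_v$. The laws of the views and the right side of (A2) converge, and lower semicontinuity gives (A2) for $h$.

(c) Apply (6) with $Y_i=(x_i,x_i)$ and the uniform predictor. This gives $d_R\le\log4+o(1)$. Letting first $n$ and then $R$ tend to infinity proves (A1).

For (A2), let $\mu_i$ be $h$ evaluated at the unfolding of agent $i$. If the $(R+1)$-ball of $i$ is a tree, its marks have the same law as those on the unfolding. In particular, $Y_i$ is independent of $X_i^R$, so its term in (6) is $\mathbf E\,\mathrm{KL}(\mu_i\|q(\cdot\mid X_i^R))$. By (N1) there are $o(n)$ other terms, each at most $\log(1/\min q)$.

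By (N1) and Lemma 2, the empirical laws of the views converge in probability to their laws on the tree. Lower semicontinuity and Fatou's lemma turn (6) into (A2) for rational $q$. Continuity extends it to all $q$.

Finally, $u^t(x_n)\to u(\Psi^tm)$ follows from (N1) and the formula for mean actions in Section 2.3. ∎
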